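# A Short Convergence Proof for a Sequential Quadratic Programming Method in Constrained Multi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, a short proof is given of the global convergence theorem of Ansary and Panda for their sequential quadratic programming (SQP) method for multi-objective problems with inequality constraints. One identity for the multipliers of the sub-problem shows both that the penalty parameter is raised only finitely often and that every accumulation point is a KKT point. The alternative of a weakly critical point is thereby removed from the conclusion. Neither the continuity of the solution of the sub-problem nor the limit of the constraint violation under unbounded penalties is needed. The theorem is proved in the setting that its original proof uses. This setting differs from the printed one in two places, and two examples show that the statement is false unless both are corrected.

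**Keywords:** multi-objective optimization · SQP method · penalty parameter · critical point · Mangasarian-Fromovitz constraint qualification

**Mathematics Subject Classification:** 90C29 · 90C55 · 65K05

## 1 Introduction

An SQP method takes its search direction from a quadratic program, whose linearized constraints may have no common solution. For single objective problems, Burke and Han ([4]) and Mo et al. ([8]) are among those who designed sub-problems that are always feasible.

For multi-objective problems, Fliege and Svaiter ([5]) obtained a common descent direction from the linearized objectives. Nonlinear constraints were treated by Fliege and Vaz ([6]) and by Gebken et al. ([7]). Ansary and Panda ([1]) combined the ideas of [5] and [8] into a method that may start at an infeasible point and needs no restoration phase. They later studied a method with quadratically constrained sub-problems in [2].

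The main result of [1] is its Theorem 2. It assumes that the iterates and the solutions of the sub-problems are bounded, that the gradients are Lipschitz continuous, and that the Mangasarian-Fromovitz constraint qualification (MFCQ) holds. It concludes that each accumulation point is strongly or weakly critical. The proof, which is the only one we know for this method, uses five lemmas. One of them establishes the continuity of the solution of the sub-problem. Another concerns unbounded penalty parameters, and for its proof the reader is referred to [8]. A separate argument then deals with weakly critical points.

The printed formulation needs two corrections, both of which the proof in [1] already uses.

- **(a)** MFCQ is assumed at the iterates, but the proof of Lemma 3 of [1] applies it at their limit. It has to be assumed at the accumulation points.
- **(b)** The model $\Phi^*$ of the constraint violation is printed as a maximum over the most violated constraints. However, it is described as continuous, and the proof of Lemma 2 of [1] uses it to bound the merit function for all step lengths in $[0,1]$. Both properties require the maximum over all constraints.

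With these corrections, the theorem is proved here with a stronger conclusion: every accumulation point is strongly critical. Boundedness of the solutions of the sub-problems is not assumed. The proof rests on a continuous residual $R$ of the optimality conditions. Whenever the penalty parameter is raised from a value $\sigma\ge1$, both $R$ and the multipliers of the objectives are $O(1/\sigma)$. Under MFCQ this can happen only finitely often. The line search then drives $R$ to zero.

Several ingredients are known. Up to constant weights, $R$ is the function in the dual form of Polak's optimality function for phase I-phase II methods (see Chapter 2 of [10], and [11] for these methods). The link between unbounded penalties and the failure of a constraint qualification is classical for other SQP sub-problems (see [4], and [9] for a recent instance). Lemma 2 below is the usual Armijo estimate, used in [1] following [3]. The simplification comes from Lemma 1(III), which connects $R$ directly with the penalty test of [1]. No result of these works is assumed.

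The article is arranged as follows. Section 2 fixes the notation. Section 3 describes the method and the residual, and Section 4 proves convergence. Section 5, on which the proof does not depend, shows that (a) and (b) are necessary.

## 2 Preliminaries

Write $\Lambda_q=\{1,\dots,q\}$, and let $\|\cdot\|$ be the Euclidean norm. For continuously differentiable $f_j,g_i:\mathbb R^n\to\mathbb R$, the problem is
$$MOP:\qquad \min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in\Lambda_p .$$
The constraint violation, the indices attaining it, and the merit functions with parameter $\sigma>0$ are
$$\Phi(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad I(x)=\{i:g_i(x)=\Phi(x)\},\qquad \Psi_{j,\sigma}=f_j+\sigma\Phi .$$
The changes of $\Phi$ and $\Psi_{j,\sigma}$ along a direction $d$ are modelled by
$$\Phi^*(x;d)=\max_{i\in\Lambda_p}\{g_i(x)+\nabla g_i(x)^Td,\,0\}-\Phi(x),\qquad \theta_{j,\sigma}(x;d)=\nabla f_j(x)^Td+\sigma\Phi^*(x;d).\tag{1}$$
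The next two notions are those of [1].

**Definition 1.** MFCQ holds at a point $x$, feasible or not, if some $z\in\mathbb R^n$ satisfies $\nabla g_i(x)^Tz<0$ for all $i\in I(x)$.

**Definition 2.** Let $x$ be feasible.

1. The point $x$ is *strongly critical* (a KKT point) if, for some $\lambda\in\mathbb R^m_+\setminus\{0\}$ and $\mu\in\mathbb R^p_+$,
$$\sum_j\lambda_j\nabla f_j(x)+\sum_i\mu_i\nabla g_i(x)=0,\qquad \mu_ig_i(x)=0\quad(i\in\Lambda_p).\tag{2}$$
2. The point $x$ is *weakly critical* if it is the limit of infeasible points $y^k$ with
$$\frac1{\Phi(y^k)}\ \max_{d\in D(y^k)}\ \max_{i\in\Lambda_p}\{g_i(y^k)+\nabla g_i(y^k)^Td,\,0\}\longrightarrow1,$$
where $D(y)=\{d:\nabla f_j(y)^Td\le0,\ j\in\Lambda_m\}$.

Two textbook facts are used. The KKT conditions characterize the solutions of a convex quadratic program. Also, if $\nabla h$ is Lipschitz continuous with constant $L$, then
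$$h(x+s)\le h(x)+\nabla h(x)^Ts+\tfrac L2\|s\|^2.\tag{3}$$

## 3 The SQP based line search method and its residual

The search direction at $x$ is obtained from
$$QP(x):\quad\min_{t,d}\ t+\tfrac12\|d\|^2\quad\text{s.t.}\quad\nabla f_j(x)^Td\le t\ \ (j\in\Lambda_m),\quad g_i(x)+\nabla g_i(x)^Td\le t\ \ (i\in\Lambda_p).$$
Eliminating $t$ leaves a strongly convex function of $d$, so there is exactly one solution $(t,d)$. By the KKT conditions, it has multipliers $(\lambda,\mu)$ in the compact simplex
$$S=\Big\{(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p_+:\ \sum_j\lambda_j+\sum_i\mu_i=1\Big\}$$
such that
$$d=-\sum_j\lambda_j\nabla f_j(x)-\sum_i\mu_i\nabla g_i(x),\tag{4}$$
$$\lambda_j\big(\nabla f_j(x)^Td-t\big)=0,\qquad\mu_i\big(g_i(x)+\nabla g_i(x)^Td-t\big)=0\qquad\text{for all }j,i.\tag{5}$$

On $\mathbb R^n\times S$ define the residual
$$R(x,\lambda,\mu)=\Big\|\sum_j\lambda_j\nabla f_j(x)+\sum_i\mu_i\nabla g_i(x)\Big\|^2+\Phi(x)\sum_j\lambda_j+\sum_i\mu_i\big(\Phi(x)-g_i(x)\big).\tag{6}$$
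This function is continuous, and each of its three terms is nonnegative.

**Lemma 1.** *Let $x\in\mathbb R^n$, $(\lambda,\mu)\in S$ and $R=R(x,\lambda,\mu)$.*

*(I) If $R=0$ and MFCQ holds at $x$, then $\lambda\ne0$ and $x$ is strongly critical.*

*(II) If $(t,d)$ solves $QP(x)$ with multipliers $(\lambda,\mu)$, then $\|d\|^2\le R=\Phi(x)-t$.*

*(III) In the situation of (II), $\Phi^*(x;d)\le-\min\{R,\Phi(x)\}$, and for all $j$ and all $\sigma>0$,*
$$\theta_{j,\sigma}(x;d)+\tfrac12\|d\|^2\le\Phi(x)-\sigma\min\{R,\Phi(x)\}.\tag{7}$$

**Proof:**

(I) All three terms of (6) vanish. By the third, $\mu_i=0$ for $i\notin I(x)$. If $\lambda=0$, then $\sum_i\mu_i=1$, and the vector $z$ of Definition 1 gives $\sum_i\mu_i\nabla g_i(x)^Tz<0$. This is impossible because the first term vanishes. Hence $\lambda\neq0$, and the second term gives $\Phi(x)=0$. The first and third terms now give (2).

(II) Adding the equations (5) and using (4), we get $t=\sum_i\mu_ig_i(x)-\|d\|^2$. Since the multipliers sum to one,
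$$\Phi(x)-t=\|d\|^2+\Phi(x)\sum_j\lambda_j+\sum_i\mu_i\big(\Phi(x)-g_i(x)\big)=R\ge\|d\|^2 .$$

(III) The constraints of $QP(x)$ and (II) give
$$\Phi^*(x;d)\le\max\{t,0\}-\Phi(x)=-\min\{R,\Phi(x)\},$$
$$\nabla f_j(x)^Td+\tfrac12\|d\|^2\le t+R=\Phi(x).$$
Adding $\sigma$ times the first inequality to the second yields (7). ∎

The method of [1] is the following.

**Algorithm 1.**

- **Step 1.** Take $x^0\in\mathbb R^n$, $r,\beta\in(0,1)$, $\sigma_0>0$ and $k=0$.
- **Step 2.** Find the solution $(t^k,d^k)$ of $QP(x^k)$ and multipliers $(\lambda^k,\mu^k)$. Stop if $d^k=0$.
- **Step 3.** Keep $\sigma_{k+1}=\sigma_k$ if $\Phi(x^k)=0$, or if $\theta_{j,\sigma_k}(x^k;d^k)\le-\frac12\|d^k\|^2$ for every $j$. In the remaining case put
$$\sigma_{k+1}=\max\Big\{2\sigma_k,\ \max_{j\in\Lambda_m}\frac{\nabla f_j(x^k)^Td^k+\frac12\|d^k\|^2}{-\Phi^*(x^k;d^k)}\Big\}.\tag{8}$$
- **Step 4.** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with
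$$\Psi_{j,\sigma_{k+1}}(x^k+\alpha d^k)-\Psi_{j,\sigma_{k+1}}(x^k)\le\alpha\beta\,\theta_{j,\sigma_{k+1}}(x^k;d^k)\qquad(j\in\Lambda_m).\tag{9}$$
- **Step 5.** Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one, and return to Step 2.

In computation the stopping test is $\|d^k\|<\epsilon$. As usual, the convergence theorem concerns an infinite run without this tolerance.

By Lemma 1, the denominator in (8) is at least $\min\{\|d^k\|^2,\Phi(x^k)\}>0$. After Step 3 we always have
$$\theta_{j,\sigma_{k+1}}(x^k;d^k)\le-\tfrac12\|d^k\|^2\qquad(j\in\Lambda_m).\tag{10}$$
This follows from (7) when $\Phi(x^k)=0$, and otherwise from the test in Step 3 or from (8).

## 4 Convergence

The first result shows that Step 4 terminates and bounds its step length from below.

**Lemma 2.** *Suppose that all $\nabla f_j$ and $\nabla g_i$ are Lipschitz continuous with constant $L>0$. Then*
$$\alpha_k\ge\min\Big\{1,\ \frac{r(1-\beta)}{(1+\sigma_{k+1})L}\Big\}.$$

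**Proof:** Write $x,d,\sigma$ for $x^k,d^k,\sigma_{k+1}$, and let $\alpha\in[0,1]$. By (3) and (1), for every $i$,
$$\begin{aligned}g_i(x+\alpha d)&\le(1-\alpha)g_i(x)+\alpha\big(g_i(x)+\nabla g_i(x)^Td\big)+\tfrac L2\alpha^2\|d\|^2\\&\le\Phi(x)+\alpha\Phi^*(x;d)+\tfrac L2\alpha^2\|d\|^2 .\end{aligned}$$
The last expression is nonnegative because $\Phi^*(x;d)\ge-\Phi(x)$, so it also bounds $\Phi(x+\alpha d)$. Applying (3) to $f_j$ and then using (10), we obtain
$$\begin{aligned}\Psi_{j,\sigma}(x+\alpha d)-\Psi_{j,\sigma}(x)&\le\alpha\,\theta_{j,\sigma}(x;d)+\tfrac12(1+\sigma)L\alpha^2\|d\|^2\\&\le\alpha\big(1-(1+\sigma)L\alpha\big)\theta_{j,\sigma}(x;d).\end{aligned}$$
Since $\theta_{j,\sigma}(x;d)<0$, condition (9) holds whenever $(1+\sigma)L\alpha\le1-\beta$. Either $\alpha_k=1$ or the step $\alpha_k/r$ was rejected, and the bound follows. ∎

**Theorem 1.** *Suppose that all $\nabla f_j$ and $\nabla g_i$ are Lipschitz continuous, that the sequence $\{x^k\}$ of Algorithm 1 is bounded, and that MFCQ holds at its accumulation points. Then $\sigma_k$ is eventually constant, $\sum_k\|d^k\|^2<\infty$, and every accumulation point of $\{x^k\}$ is a strongly critical point of the $MOP$.*

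**Proof:** Write $R_k=R(x^k,\lambda^k,\mu^k)$. The triples $(x^k,\lambda^k,\mu^k)$ lie in a compact subset of $\mathbb R^n\times S$.

*(i) The penalty parameter is eventually constant.* Suppose that (8) is applied for all $k$ in an infinite set $K$. Each application at least doubles the parameter, so $\sigma_k\to\infty$. For $k\in K$ we have $\Phi(x^k)>0$ and the test in Step 3 fails, so (7) gives
$$\sigma_k\min\{R_k,\Phi(x^k)\}<\Phi(x^k).$$
Once $\sigma_k\ge1$, this minimum must be $R_k$. Also $\Phi(x^k)\sum_j\lambda^k_j\le R_k$ by (6). Hence, for large $k\in K$,
$$R_k<\frac{\Phi(x^k)}{\sigma_k},\qquad\sum_j\lambda_j^k<\frac1{\sigma_k}.$$
Both bounds tend to zero. An accumulation point $(\bar x,\bar\lambda,\bar\mu)$ of the triples with $k\in K$ therefore has $R(\bar x,\bar\lambda,\bar\mu)=0$ and $\bar\lambda=0$. This contradicts Lemma 1(I). So there is a $\sigma$ with $\sigma_k=\sigma$ for all large $k$.

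*(ii) The directions tend to zero.* For large $k$, (9) and (10) give
$$\tfrac12\beta\alpha_k\|d^k\|^2\le\Psi_{1,\sigma}(x^k)-\Psi_{1,\sigma}(x^{k+1}).$$
The values $\Psi_{1,\sigma}(x^k)$ are bounded, so summation yields
$$\sum_k\alpha_k\|d^k\|^2<\infty.\tag{11}$$
By (i) and Lemma 2, the $\alpha_k$ are bounded away from zero. Hence $\sum_k\|d^k\|^2<\infty$.

*(iii) Accumulation points are strongly critical.* Let $M$ bound the norms of all $\nabla f_j(x^k)$ and $\nabla g_i(x^k)$. By the constraints of $QP(x^k)$, the numbers $0,g_1(x^k),\dots,g_p(x^k)$ are all at most $t^k+M\|d^k\|$. Thus, by Lemma 1(II),
$$0\le R_k=\Phi(x^k)-t^k\le M\|d^k\|\longrightarrow0 .$$
Given an accumulation point $x^*$, choose a subsequence of the triples that converges to some $(x^*,\lambda^*,\mu^*)$. Then $R(x^*,\lambda^*,\mu^*)=0$, and $x^*$ is strongly critical by Lemma 1(I). ∎

## 5 Illustration and discussion

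This section shows that neither correction in Section 1 can be omitted. Let $\Phi_I^*$ denote the model printed in [1], which is (1) with $I(x)$ in place of $\Lambda_p$. Its value is $0$ when $I(x)$ is empty.

In both examples $m$ is arbitrary, $r=\beta=\frac12$ and $\sigma_0=1$. The gradients are Lipschitz continuous, and the sequences $\{x^k\}$ and $\{(t^k,d^k)\}$ are bounded.

**Example 1 (MFCQ at the iterates is not enough).** On $\mathbb R^2$ take
$$f_j(u,v)=v,\qquad g_1(u,v)=u^2/4,\qquad x^0=(1,0).$$
At a point $(u,0)$ with $u>0$, MFCQ holds and $\Phi^*_I=\Phi^*$. The sub-problem has the solution $t=0$, $d=(-u/2,0)$, with $\lambda=0$ and $\mu_1=1$. Since $\theta_{j,1}=-u^2/4=-\|d\|^2$, the penalty parameter is kept. The full step changes $\Psi_{j,1}$ by $-3u^2/16\le\beta\theta_{j,1}$ and is accepted. Hence $x^k=(2^{-k},0)\to(0,0)$.

At the limit, $\nabla g_1=0$ and $\nabla f_j=(0,1)$, so the limit is not strongly critical. At any infeasible point $y$, the set $D(y)$ contains the whole $u$-axis, on which the linearization of $g_1$ is not constant. The quotient in Definition 2 is therefore $+\infty$, and the limit is not weakly critical either. Reading the outer maximum in that definition as a minimum does not help, since the quotient is then $0$.

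**The MFCQ hypothesis.** Theorem 1 asks for no more than the proof in [1] uses. That proof invokes MFCQ at $x^*$ when $d^k\to0$ along a subsequence converging to $x^*$. In its other case, $\|d^k\|\ge c>0$ along such a subsequence, and then MFCQ at $x^*$ holds automatically. Indeed, $\{d^k\}$ is bounded by (4), and Lemma 1(II) gives
$$g_i(x^k)+\nabla g_i(x^k)^Td^k\le t^k\le\Phi(x^k)-c^2 .$$
So any accumulation point $z$ of these directions satisfies $\nabla g_i(x^*)^Tz\le-c^2$ for all $i\in I(x^*)$.

**Example 2 (the model $\Phi_I^*$ can jam).** On $\mathbb R$ take
$$f_j(x)=-3x,\qquad g_1(x)=4+4x,\qquad g_2(x)=4+x,\qquad x^0=\tfrac13,$$
and run Algorithm 1 with $\Phi^*_I$. The feasible set is $(-\infty,-4]$, and MFCQ holds everywhere with $z=-1$.

For $0<x\le\frac13$ we have $I(x)=\{1\}$. The sub-problem has the solution $t=3+x$, $d=-1$, with $\mu_2=1$ and all other multipliers zero. Thus $\Phi_I^*=-4$ and $\theta_{j,1}=-1$, so the penalty parameter is kept. Moreover,
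$$\Psi_{j,1}(y)=4+\max\{y,-2y\}\qquad(y\ge-4).$$
Every trial step $\alpha\ge\frac32x$ therefore fails (9), and every step $\alpha\le x$ satisfies it. At $x^k=4^{-k}/3$, the numbers $\frac32x^k$ and $\frac34x^k$ are consecutive powers of $r$. So $\alpha_k=\frac34x^k$ and $x^{k+1}=x^k/4$. The iterates converge to $0$, which is infeasible and hence not critical in either sense.

Infeasible accumulation points are the only failure that the printed model can cause.

**Proposition 1.** *Let Algorithm 1 be run with $\Phi_I^*$ in place of $\Phi^*$, under the assumptions of Theorem 1. Then every feasible accumulation point is strongly critical.*

**Proof:** We have $-\Phi\le\Phi^*_I\le\Phi^*$. Hence Lemma 1, (10), part (i) of the proof of Theorem 1, and (11) remain valid.

If $t^k\le0$, both models equal $-\Phi(x^k)$ at $(x^k;d^k)$, so Lemma 2 applies at that iteration. By (11), the numbers $\|d^k\|^2$ are summable over these $k$. If $t^k>0$, then $\|d^k\|^2<\Phi(x^k)$ by Lemma 1(II). Therefore $d^k\to0$ along every subsequence of iterates with a feasible limit, and the argument of part (iii) applies to that subsequence. ∎

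## 6 Conclusion

The global convergence of the SQP method of Ansary and Panda has been derived from the identity $R=\Phi(x)-t$ and the Armijo estimate. Under the two necessary corrections, every accumulation point is a KKT point, so weakly critical points play no part in the theorem. The proof also shows that the penalty parameter is eventually constant and that the test $\|d^k\|<\epsilon$ is met after finitely many iterations for every $\epsilon>0$.
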